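# Smooth Convex Potential Boosters Amplify Random Classification Noise Superpolynomially on the Uniform Boolean Cube

Claude

*Autonomous unpublished manuscript*

**Abstract** Long and Servedio showed that random classification noise at any rate $\eta>0$ can drive a convex potential booster to error $1/2$, on a source built for that booster. We determine how much of this failure remains when the examples are uniform on $\{-1,1\}^n$, the base classifiers are the coordinates, and the target is a halfspace. Fix a convex potential $\phi$ with $\phi(0)=1$ that satisfies a mild smoothness condition, and let $T$ solve $\phi(-T)=1/\eta$. As $\eta\to0$, the error of the global minimizer of the potential, in the worst case over $n$ and the target, is $T^{-\Theta(1/\log\log T)}$. This is $\eta^{\Theta(1/\log\log(1/\eta))}$ for the LogitBoost and MadaBoost potentials. For the AdaBoost potential it decays more slowly than every power of $1/\log(1/\eta)$. The lower bound also holds for every stopping time and every $L_1$ bound on the weights. The upper bound rests on a structural theorem: every halfspace has a linear approximator with Euclidean margin $\epsilon^{O(\log\log(1/\epsilon))}$ on all but an $\epsilon$ fraction of the cube.

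**Keywords** boosting · random classification noise · convex loss · uniform distribution · threshold functions

## 1 Introduction

### 1.1 Background

AdaBoost, LogitBoost and MadaBoost can each be viewed as decreasing the average of a convex function $\phi$ of the margins. Long and Servedio [14] proved that this design is incompatible with tolerating random classification noise (RCN). For every convex potential and every noise rate $0<\eta<1/2$, they found a linearly separable source with three distinct points on which the minimizer of the noisy potential has error $1/2$. They also treated early stopping and $L_1$ regularization.

Versions of their theorem are now known for binary base classifiers [19, Section 12.3], for the unhinged loss [15], and for asymmetric proper losses [16]. Ben-David et al. [2] compared convex losses by their worst-case error when labels are adversarial. In each of these constructions the distribution of the examples is designed along with the target.

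### 1.2 Motivation: is the source to blame?

On well-behaved distributions, convex potentials do far better.

- For Gaussian examples labeled by a halfspace through the origin, RCN does not change the direction of the minimizer [13].
- Under anti-concentration and tail assumptions, logistic regression has error $\tilde O(\sqrt\eta)$ even when an $\eta$ fraction of the labels is adversarial [9]. The square root is necessary in that model [12]. See [7] for lower bounds on general convex losses under adversarial noise.

These results do not cover the uniform distribution on the Boolean cube, where linear forms need not be anti-concentrated. For the logistic potential, a bound can be extracted from the robust Chow theorem of De, Diakonikolas, Feldman and Servedio [5]. At the minimizer $\alpha$, the degree-one Fourier coefficients of $\tanh(\alpha\cdot x/2)$ are $1-2\eta$ times those of the target, and their theorem then gives error $2^{-\Omega(\log^{1/3}(1/\eta))}$. We know of no better upper bound, and of no lower bound that excludes error $\eta^{\Omega(1)}$.

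How far, then, can the negative result of [14] be carried when the adversary chooses only the target?

### 1.3 Our results: matching bounds for the uniform distribution

For every smooth convex potential (Definition 2), we find the worst-case error of the global minimizer as $\eta\to0$, up to a constant factor in the exponent.

The failure to tolerate noise persists. The worst-case error is at least $\eta^{O(1/\log\log(1/\eta))}$, which exceeds every fixed positive power of $\eta$. One sequence of targets works for all smooth potentials, all stopping times and all $L_1$ bounds.

Error $1/2$ does not persist. For potentials of at most exponential growth, the error of the global minimizer tends to zero with $\eta$, uniformly in the dimension. Some growth restriction is needed: if $\ln\phi(-z)/z^2\to\infty$, then errors arbitrarily close to $1/2$ occur at every noise rate.

The structural theorem behind the upper bound also improves the bounds of [5] on low-weight approximators and on robust Chow parameters. The factor $(1/\epsilon)^{O(\log^2(1/\epsilon))}$ becomes $(1/\epsilon)^{O(\log\log(1/\epsilon))}$.

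Our lower bound starts from the large-weight threshold functions of Håstad [11] and Alon and Vu [1]. The structural theorem uses dissociated sets, as in inverse Littlewood–Offord theory [20], a Fourier estimate in the manner of Halász [10], and the vertex argument of Muroga, Toda and Takasu [17]. The idea of replacing a halfspace's weights by better anti-concentrated ones is due to Diakonikolas and Servedio [8].

## 2 Background and Notation

The instance space is $\{-1,1\}^n$, the base classifiers are $h_i(x)=x_i$, and $x$ is uniformly distributed. A *halfspace* is a function $f(x)=\operatorname{sgn}(w\cdot x)$ with $w\cdot x\neq0$ on the whole cube. Allowing a threshold and a constant base classifier gives nothing new, since the threshold can be treated as the weight of one more variable.

Coordinate $j$ is *pivotal* at $x$ if flipping $x_j$ changes $f(x)$. The probability of this event is $\mathrm{Inf}_j(f)$.

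### 2.1 Convex potential functions

**Definition 1** ([14]) A *convex potential function* is a convex, nonincreasing $C^1$ function $\phi:\mathbf R\to\mathbf R$ with $\phi'(0)<0$ and $\lim_{z\to\infty}\phi(z)=0$.

Multiplying $\phi$ by a positive constant changes none of the boosters, so we assume throughout that $\phi(0)=1$.

**Definition 2** A convex potential is *smooth* if there is a constant $A$ such that
$$|\phi'(z+h)-\phi'(z)|\le A|h|\,(1+\phi(z))\qquad\text{for all } z\in\mathbf R,\ |h|\le1 .$$
It has *at most exponential growth* if there is an $A\ge1$ such that $\phi(-z)\le Ae^{Az}$ for all $z\ge0$.

Every potential with a Lipschitz derivative is smooth, and so is $e^{-z}$. A smooth potential has at most exponential growth, because $1+\phi+|\phi'|$ grows by a factor of at most $2+2A$ from $z$ to $z-1$.

For $0<\eta<1/2$, let $T=T_\phi(\eta)>0$ be the unique solution of $\phi(-T)=1/\eta$. It tends to infinity as $\eta\to0$. By convexity, $T\le 1/(\eta|\phi'(0)|)$.

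### 2.2 The noisy potential

As in [14], the boosters are run on the noisy distribution itself, in which the label $f(x)$ is flipped with probability $\eta$. Put
$$\psi(z)=(1-\eta)\phi(z)+\eta\phi(-z),\qquad s=-\psi'.$$
The function $s$ is continuous and nonincreasing, and $s(0)=(1-2\eta)|\phi'(0)|>0$.

For a weight vector $\alpha$, write $z(x)=f(x)\,\alpha\cdot x$. The potential of $\alpha$ and its derivatives are
$$P(\alpha)=\mathbf E\,\psi(z(x)),\qquad -\partial_jP(\alpha)=\mathbf E\,[s(z(x))f(x)x_j].\tag{1}$$
The *error* of $\alpha$ is $\Pr[z(x)\le0]$. Counting ties as errors is harmless: if $\alpha\cdot x=0$, then a fixed default label is wrong on one of $x$ and $-x$.

### 2.3 Convex potential boosters

We use the three boosters of [14].

- $B^{\rm ideal}_\phi$ outputs a minimizer of $P$. One exists by Lemma 2 below.
- $B^{L_1}_{\phi,C}$ outputs a minimizer of $P$ subject to $\|\alpha\|_1\le C$.
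- $B^{\rm early}_{\phi,K}$ starts at $\alpha=0$ and runs for $K$ rounds. Each round selects a $j$ maximizing $-\partial_jP$ and minimizes $P$ over $\alpha_j$. A value of $\alpha_j$ that is already optimal is left unchanged.

Every output satisfies $P(\alpha)\le P(0)=1$.

Let $\mathrm{Err}_\phi(\eta)$ be the supremum of the error over all $n$, all halfspaces $f$ on $n$ variables, and all minimizers of $P$.

### 2.4 Results that we use

**Fact 1** (Håstad [11]; Alon and Vu [1]) For every $\ell$ there is a halfspace on $\ell$ variables such that every integer weight vector representing it has an entry of magnitude at least $W_\ell=\ell^{\ell/2}2^{-O(\ell)}$.

**Fact 2** (a case of the Kolmogorov–Rogozin inequality [18]) There is an absolute constant $c_1$ such that every nonzero $w\in\mathbf R^n$ satisfies
$$\Pr[|w\cdot x|\le1]\le c_1\Big(\sum_i\min\{1,w_i^2\}\Big)^{-1/2}.$$

We also use Hoeffding's bounds $\mathbf E e^{|a\cdot x|}\le2e^{\|a\|_2^2/2}$ and $\Pr[|a\cdot x|>t\|a\|_2]\le2e^{-t^2/2}$.

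Orthogonal projection onto a subspace $U$ is written $\Pi_U$. The determinant of a lattice is its covolume within its span, and the zero lattice has determinant $1$. If $V$ is spanned by vectors of a lattice $L$, then $\Pi_{V^\perp}L$ is a lattice and
$$\det L=\det(L\cap V)\,\det(\Pi_{V^\perp}L).\tag{2}$$

## 3 Main Result

**Theorem 1** *There is an absolute constant $c>0$ such that, for every smooth convex potential $\phi$ and all sufficiently small $\eta>0$,*
$$T^{-5/\ln\ln T}\ \le\ \mathrm{Err}_\phi(\eta)\ \le\ T^{-c/\ln\ln T},\qquad\text{where } T=T_\phi(\eta).$$

Since $T=O(1/\eta)$, the lower bound is $\eta^{o(1)}$. Tolerating RCN in the sense of [14] means reaching error $\eta+\epsilon$ for every $\epsilon>0$. So at all small noise rates these boosters fail to tolerate RCN even on the uniform cube.

The lower bound comes from the following statement about all three boosters.

**Theorem 2** *There are monotone halfspaces $f_n:\{-1,1\}^n\to\{-1,1\}$ with the following property. For every smooth convex potential $\phi$ there is an $n_0$ such that, if $n\ge n_0$, $0<\eta\le1/4$ and $T_\phi(\eta)\le n^{n/5}$, then $B^{\rm ideal}_\phi$, $B^{L_1}_{\phi,C}$ and $B^{\rm early}_{\phi,K}$ have error at least $2^{-n}$ on $f_n$, for every $C$ and every $K$.*

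For large $T$, the least $n$ with $n^{n/5}\ge T$ is at most $6\ln T/\ln\ln T$. This gives the lower bound in Theorem 1. The upper bound does not need smoothness.

**Theorem 3** *There is an absolute constant $c>0$ such that every convex potential $\phi$ satisfies the following.*

*(i) If $\phi$ has at most exponential growth, then $\mathrm{Err}_\phi(\eta)\le T^{-c/\ln\ln T}$ for all sufficiently small $\eta$.*

*(ii) If $\ln\phi(-z)/z^2\to\infty$ as $z\to\infty$, then $\mathrm{Err}_\phi(\eta)\ge1/2$ for every $0<\eta<1/2$.*

Most of the work for part (i) goes into the structural theorem.

**Theorem 4** *There is an absolute constant $c_0$ with the following property. For every halfspace $f$, every $0<\epsilon<1/10$ and every $\lambda\ge1$, there is a vector $v$ with*
$$\|v\|_2\le\lambda\,(1/\epsilon)^{c_0\ln\ln(1/\epsilon)}$$
*whose margin $m(x)=f(x)\,v\cdot x$ satisfies*
$$\Pr[m<1]\le\epsilon\qquad\text{and}\qquad\mathbf E\big[e^{-\lambda m}\,\mathbf 1\{m<0\}\big]\le\epsilon .$$

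Sections 4 and 5 prove Theorem 2. Section 6 proves Theorem 4, and Section 7 proves Theorem 3.

## 4 Analysis of the global optimization and $L_1$-regularized boosters

### 4.1 The basic idea

A need for large integer weights does not by itself trouble a booster, since real weights can be scaled down. We show that the booster is not free to choose its scale. Noise bounds its largest weight from above. At the same time, the potential pushes up any tiny weight with a force proportional to the influence of its variable. If two variables of different influence must both have tiny weights, then these forces cannot balance.

### 4.2 The target $f_n$

**Lemma 1** *For all large $n$ there is a monotone halfspace $f_n$ with $\mathrm{Inf}_1(f_n)=12\cdot2^{-n}$ and $\mathrm{Inf}_2(f_n)=4\cdot2^{-n}$, such that every $\alpha$ of error zero satisfies*
$$0<\alpha_1,\alpha_2\le\kappa_n\|\alpha\|_1,\qquad\text{where }\kappa_n=n^{-n/2}2^{O(n)}.$$

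*Proof* Let $\ell=n-3$, let $H$ be the halfspace of Fact 1, and let $S=H^{-1}(1)$. The cone $\{w: w\cdot u\ge0\text{ for all }u\in S\}$ is full-dimensional. Choose $w^\circ$ in the relative interior of one of its facets. No two elements of $S$ are parallel, so $w^\circ\cdot u^\circ=0$ for exactly one $u^\circ\in S$, and $w^\circ\cdot u>0$ for all other $u\in S$.

For $y\in\{-1,1\}^3$, $u\in\{-1,1\}^\ell$ and a sufficiently large $N$, define
$$f_n(y,u)=\operatorname{sgn}\big(2y_1+y_2+y_3+u^\circ\cdot u/\ell+Nw^\circ\cdot u\big).$$
Then $f_n(y,u)=H(u)$ unless $u=\pm u^\circ$, and
$$f_n(y,\pm u^\circ)=\operatorname{sgn}(2y_1+y_2+y_3\pm1).$$
The event $u=\pm u^\circ$ has probability $16\cdot2^{-n}$. Given this event, $y_1$ is pivotal with probability $3/4$ and $y_2$ with probability $1/4$. This gives the two influences.

Suppose $\alpha=(\beta,\tilde\alpha)$ has error zero, where $\beta\in\mathbf R^3$. The function $f_n$ is increasing in $y_1$ and $y_2$ and depends on both, so $\beta_1,\beta_2>0$. For $u\in S\setminus\{u^\circ\}$ every choice of $y$ gives a positive example, so $\tilde\alpha\cdot u>\|\beta\|_1$. At $u^\circ$, both $y=(1,-1,-1)$ and its negation give positive examples, so $\tilde\alpha\cdot u^\circ>0$.

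It follows that $2\ell\tilde\alpha/\|\beta\|_1+u^\circ$ has inner product greater than $\ell$ with every $u\in S$. Rounding its entries changes these inner products by at most $\ell/2$, and so yields an integer representation of $H$. Hence
$$W_\ell\le 2\ell\|\alpha\|_1/\|\beta\|_1+2,$$
which gives the bound with $\kappa_n=2\ell/(W_\ell-2)$.

Finally, negating some of the variables $u_i$ makes $f_n$ monotone and preserves all the other claims. □

### 4.3 Proof of Theorem 2 for $B_\phi^{\rm ideal}$ and $B^{L_1}_{\phi,C}$

We first bound the weights from above.

**Lemma 2** *For any convex potential and any target on $n$ variables, $P(\alpha)\le1$ implies $\phi(-\|\alpha\|_1)\le2^n/\eta$ and $\|\alpha\|_1\le2^{n+1}T$.*

*Proof* Some $x$ has $|z(x)|=\|\alpha\|_1$, and $\psi(z)\ge\eta\phi(-|z|)$. This proves the first bound. If $\|\alpha\|_1\ge T$, convexity gives
$$\phi(-\|\alpha\|_1)\ge\frac{\|\alpha\|_1}{T}\Big(\frac1\eta-1\Big)\ge\frac{\|\alpha\|_1}{2T\eta},$$
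and the second bound follows. □

For the rest of this section and the next, $\phi$ is smooth with constant $A$ and the target is $f_n$. Definition 2 gives
$$|s(z+h)-s(z)|\le A|h|(1+\psi(z))\qquad\text{for }|h|\le1.\tag{3}$$

**Lemma 3** *Suppose $\alpha$ has error zero, $P(\alpha)\le1$, and $0<\alpha_j\le1/2$. Then*
$$\big|-\partial_jP(\alpha)-s(0)\,\mathrm{Inf}_j(f_n)\big|\le4A\alpha_j .$$

*Proof* Let $x'$ be $x$ with coordinate $j$ flipped.

If $j$ is pivotal at $x$, then $f_n(x)x_j=1$ and $z(x)+z(x')=2\alpha_j$. Both margins are positive, so $0<z(x)<2\alpha_j$.

If $j$ is not pivotal, then $f_n(x')x'_j=-f_n(x)x_j$ and $|z(x)-z(x')|=2\alpha_j$.

By (1), the difference to be bounded is therefore
$$\mathbf E\Big[\mathbf 1\{\text{pivotal}\}\big(s(z(x))-s(0)\big)+\mathbf 1\{\text{not pivotal}\}\,f_n(x)x_j\,\frac{s(z(x))-s(z(x'))}2\Big].$$
By (3), the integrand has magnitude at most $2A\alpha_j(1+\psi(z(x)))$. Taking expectations and using $P(\alpha)\le1$ finishes the proof. □

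Assume the hypotheses of Theorem 2, and suppose that one of the boosters outputs a vector $\alpha$ with error less than $2^{-n}$. Its error is then zero. Put $\Lambda=2^{n+1}n^{n/5}$. Lemmas 1 and 2 give $\|\alpha\|_1\le\Lambda$ and
$$0<\alpha_j(\Lambda+1)\le\kappa_n\Lambda(\Lambda+1)=n^{-n/10}2^{O(n)}=o(8^{-n})\qquad(j=1,2).\tag{4}$$
Also $s(0)\ge|\phi'(0)|/2$. These estimates are uniform in $\eta$, $C$ and $K$.

Let the booster be $B^{\rm ideal}_\phi$ or $B^{L_1}_{\phi,C}$. Since $\alpha_1,\alpha_2>0$, a small amount of weight can be moved between these coordinates in either direction without changing $\|\alpha\|_1$. Optimality forces $\partial_1P(\alpha)=\partial_2P(\alpha)$. Lemma 3 then gives
$$8\cdot2^{-n}s(0)\le4A(\alpha_1+\alpha_2),$$
which contradicts (4) for large $n$. □

## 5 Early stopping

We now finish the proof of Theorem 2. Suppose that $B^{\rm early}_{\phi,K}$ outputs a vector $\alpha$ of error zero, so that (4) holds. By (1) and (3), any $\tilde\alpha$ with $P(\tilde\alpha)\le1$ satisfies
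$$|\partial_1P(\tilde\alpha+he_1)-\partial_1P(\tilde\alpha)|\le2A|h|\qquad\text{for }|h|\le1.\tag{5}$$

No weight ever decreases. Indeed, $-\partial_1P(0)>0$ in the first round. In later rounds the previously selected coordinate has derivative zero, so $\max_j(-\partial_jP)\ge0$.

Since $\alpha_1>0$, some round increased the first weight. Let $\tilde\alpha$ be the iterate just before that round. Then $0\le\tilde\alpha\le\alpha$ coordinatewise, and $P(\alpha)\le P(\tilde\alpha)\le1$. The step had length at most $\alpha_1$ and ended where $\partial_1P=0$. By (5) and the greedy choice of coordinate,
$$-\partial_jP(\tilde\alpha)\le-\partial_1P(\tilde\alpha)\le2A\alpha_1\qquad\text{for all }j.$$

Let $h=4^{-n}$. The vector $\alpha+he_1-\tilde\alpha$ is nonnegative and has $L_1$ norm at most $\Lambda+1$. Convexity and (4) give
$$P(\alpha+he_1)\ge P(\tilde\alpha)-2A\alpha_1(\Lambda+1)\ge P(\alpha)-o(8^{-n}).$$
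But (5) and Lemma 3 give
$$P(\alpha+he_1)\le P(\alpha)-h\big(12\cdot2^{-n}s(0)-4A\alpha_1\big)+Ah^2=P(\alpha)-(12s(0)-o(1))\,8^{-n}.$$
These two bounds are incompatible for large $n$. □

## 6 Short weight vectors for halfspaces

### 6.1 The basic idea

Let $f(x)=\operatorname{sgn}(w\cdot x)$ and $d=\lceil\log_2(2/\epsilon)\rceil$. Rescale $w$ so that
$$\Pr[|w\cdot x|<1]\le2^{-d}<\Pr[|w\cdot x|\le1].\tag{6}$$
The left inequality says that $w$ already has the margins we want, but $w$ may be extremely long.

We use the right inequality to write $w=u+g$. Here $g$ has length $d^{O(d)}$, and $u$ lies in a subspace of dimension at most $d$ onto which $\mathbf Z^n$ projects as a lattice of determinant $d^{-O(d)}$. Inside such a subspace, linear programming replaces $u$ by a short vector that behaves the same way near the decision boundary.

All implied constants in this section are absolute.

### 6.2 An anti-concentration bound

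**Lemma 4** *Let $Q\in\{-1,0,1\}^{D\times n}$ have rank $D\ge1$. For every $y$,*
$$\Pr[Qx=y]\le(eD)^{D/2}\det(QQ^{\mathsf T})^{-1/2}.$$

*Proof* Let $Q_i$ be the $i$th column, and put $r_i(\xi)=|\cos(\pi\,\xi\cdot Q_i)|$. Fourier inversion for the integer vector $Q(x+\mathbf 1)/2$ gives
$$\Pr[Qx=y]\le\int_{[0,1]^D}\prod_ir_i(\xi)\,d\xi .$$

Call a set of $D$ indices a *basis* if the corresponding columns are linearly independent. Let $N$ be the number of bases, let $J$ be a uniformly random basis, and let $q_i=\Pr[i\in J]$. Then $\sum_iq_i=D$.

The geometric mean of $\prod_{i\in J}r_i^{1/q_i}$ over all bases is $\prod_{i:q_i>0}r_i$. The AM–GM inequality therefore gives
$$\prod_ir_i\le\mathbf E_J\prod_{i\in J}r_i^{1/q_i}.$$
For each basis $J$, the map $\xi\mapsto(\xi\cdot Q_i)_{i\in J}$ is a surjective endomorphism of the torus, so it preserves uniform measure. Also
$$\int_{-1/2}^{1/2}\cos(\pi t)^{1/q}\,dt\le\int_{\mathbf R}e^{-\pi^2t^2/(2q)}\,dt\le\sqrt q .$$
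Combining these facts with Cauchy–Schwarz,
$$\Pr[Qx=y]\le\mathbf E_J\prod_{i\in J}\sqrt{q_i}\le\Big(\frac1N\sum_J\prod_{i\in J}q_i\Big)^{1/2}\le\Big(\frac{D^D}{N\,D!}\Big)^{1/2}\le\Big(\frac{e^D}{N}\Big)^{1/2}.$$
The Cauchy–Binet formula and Hadamard's inequality give $\det(QQ^{\mathsf T})\le ND^D$, and the lemma follows. □

### 6.3 Finding the subspace

**Lemma 5** *If $\Pr[|w\cdot x|\le1]>2^{-d}$, then there is a subspace $U$ of dimension at most $d$ such that $\Pi_U\mathbf Z^n$ is a lattice and*
$$\det(\Pi_U\mathbf Z^n)\ge d^{-O(d)},\qquad\|w-\Pi_Uw\|_2\le d^{O(d)}.$$

*Proof* **Step 1: reducing the dimension.** Call $I\subseteq[n]$ *dissociated* if $|w\cdot a|>1$ for every nonzero $a\in\{-1,0,1\}^n$ supported on $I$. For such an $I$, each setting of the variables outside $I$ has at most one completion with $|w\cdot x|\le1$. Hence $|I|<d$.

Take a maximal dissociated set $I$, and let $D=|I|$. By maximality, for every $i$ we can write
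$$w_i=Q_i\cdot w_I+t_i,\qquad Q_i\in\{-1,0,1\}^D,\quad|t_i|\le\min\{1,|w_i|\}.$$
Here we take $Q_i$ to be the appropriate unit vector when $i\in I$, and $Q_i=0$ when $|w_i|\le1$. Fact 2 gives $\|t\|_2\le c_12^d$.

If $D=0$, take $U=\{0\}$. Otherwise let $Q$ be the matrix with columns $Q_i$, let $U_0$ be its row space, and put $g_0=w-\Pi_{U_0}w$. Since $w-t\in U_0$, we have $\|g_0\|_2\le c_12^d$.

We have $\Pi_{U_0}=Q^{\mathsf T}(QQ^{\mathsf T})^{-1}Q$ and $Q\mathbf Z^n=\mathbf Z^D$. Thus $L=\Pi_{U_0}\mathbf Z^n$ is a lattice of determinant $\det(QQ^{\mathsf T})^{-1/2}$. Lemma 4 becomes
$$\Pr[\Pi_{U_0}x=y]\le(ed)^{d/2}\det L\qquad\text{for all }y.\tag{7}$$

**Step 2: many lattice points are nearly orthogonal to $w$.** Let $R=2d^2$ and $b=1+2dc_12^d$, and define
$$Y=\{y\in L:\ \|y\|_2\le R,\ |w\cdot y|\le b\}.$$
Apply Hoeffding's inequality to $g_0$ and to an orthonormal basis of $U_0$. Except with probability $2de^{-2d^2}\le2^{-d-1}$, we have both $|g_0\cdot x|\le2d\|g_0\|_2$ and $\|\Pi_{U_0}x\|_2\le R$.

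Since $w\cdot\Pi_{U_0}x=w\cdot x-g_0\cdot x$, it follows that $\Pr[\Pi_{U_0}x\in Y]\ge2^{-d-1}$. By (7),
$$|Y|\det L\ge2^{-d-1}(ed)^{-d/2}.\tag{8}$$

**Step 3: removing their span.** Let $V$ be the span of $Y$, let $k=\dim V$, and put $U=U_0\cap V^\perp$. Then $L'=\Pi_UL=\Pi_U\mathbf Z^n$ is a lattice. It contains $\dim U$ linearly independent vectors of the form $\Pi_Ue_i$, each of length at most $1$. Hence $\det L'\le1$.

Choose $y_1,\dots,y_k\in Y$ spanning a parallelepiped of the largest possible volume $\Delta$, with $\Delta=1$ if $k=0$. Clearly $\Delta\le R^d$. By Cramer's rule and maximality, every $y\in Y$ has the form $\sum_ia_iy_i$ with all $|a_i|\le1$.

The lattice generated by the $y_i$ has $\Delta/\det(L\cap V)$ cosets in $L\cap V$. Each coset contains at most $3^k$ points of the above form. So $|Y|\le3^k\Delta/\det(L\cap V)$. Together with (2) and (8), this gives
$$\Delta\,\det L'\ge\rho,\qquad\text{where }\rho=3^{-d}2^{-d-1}(ed)^{-d/2}=d^{-O(d)}.\tag{9}$$

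Both conclusions follow from (9). First, $\Delta\le R^d$ gives $\det L'\ge\rho R^{-d}$.

Second, $\det L'\le1$ gives $\Delta\ge\rho$. Let $y_1^*,\dots,y_k^*$ be the dual basis of $V$. The length of $y_i^*$ is the reciprocal of the distance from $y_i$ to the span of the other $y_j$, so it is at most $R^{k-1}/\Delta$. Therefore
$$\|\Pi_Vw\|_2=\Big\|\sum_i(w\cdot y_i)\,y_i^*\Big\|_2\le dbR^d/\rho=d^{O(d)}.$$
Since $w-\Pi_Uw=g_0+\Pi_Vw$, the proof is complete. □

### 6.4 Shortening a vector within the subspace

**Lemma 6** *Let $U$ have dimension $k\ge1$, and suppose $\Pi_U\mathbf Z^n$ is a lattice of determinant $\delta$. For every $u\in U$ and $M>0$ there is a $u'\in U$ with $\|u'\|_1\le k^{1+k/2}\delta^{-2}M$ such that, for all $x\in\{-1,1\}^n$,*
$$u'\cdot x=u\cdot x\ \text{ if }|u\cdot x|\le M,\qquad\operatorname{sgn}(u\cdot x)\;u'\cdot x\ge M\ \text{ if }|u\cdot x|>M.\tag{10}$$

*Proof* Let $F$ be a $k\times n$ matrix whose rows form an orthonormal basis of $U$. For any integer $n\times k$ matrix $X$, the number $|\det FX|$ is either zero or at least $\delta$. In particular this holds for each $k\times k$ minor $\det F_J$.

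If $X$ has entries $\pm1$, then Cauchy–Binet and Hadamard's inequality give
$$|\det FX|\le k^{k/2}\sum_J|\det F_J|\le\frac{k^{k/2}}\delta\sum_J(\det F_J)^2=\frac{k^{k/2}}\delta.\tag{11}$$

The conditions (10) define a polyhedron in $U$. It contains $u$, and it contains no line because the cube spans $\mathbf R^n$. Let $u'$ be a vertex. There are $k$ tight constraints at $u'$, given by cube points $x^1,\dots,x^k$ with $Fx^1,\dots,Fx^k$ linearly independent. Tightness implies $|u'\cdot x^i|\le M$.

For any cube point $x$, write $Fx=\sum_ia_iFx^i$. Cramer's rule and (11) give $|a_i|\le k^{k/2}\delta^{-2}$. Since $u'\in U$,
$$|u'\cdot x|=\Big|\sum_ia_i\,u'\cdot x^i\Big|\le k^{1+k/2}\delta^{-2}M.$$
The maximum of the left side over the cube is $\|u'\|_1$. □

### 6.5 Proof of Theorem 4

Take $U$ from Lemma 5, and put $u=\Pi_Uw$ and $g=w-u$. By Lemmas 5 and 6, there is a number $\Gamma$ with $d\le\Gamma\le d^{O(d)}$ such that:

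- $\|g\|_2\le\Gamma$;
- for every $M>0$, some $u'$ with $\|u'\|_1\le\Gamma M$ satisfies (10). If $U=\{0\}$, take $u'=0$.

Choose $M=14\lambda\Gamma^3$ and $v=u'+g$. Then $\|v\|_2\le15\lambda\Gamma^4=\lambda d^{O(d)}$, which is the required bound on the length.

Let $\mathcal E$ be the event $|g\cdot x|>M/2$, and first suppose that $\mathcal E$ fails. If $|u\cdot x|\le M$, then $v\cdot x=w\cdot x$, so $m(x)=|w\cdot x|$. If $|u\cdot x|>M$, then $f(x)=\operatorname{sgn}(u\cdot x)$, so $m(x)\ge M/2\ge1$. In both cases
$$m(x)\ge\min\{1,|w\cdot x|\}>0.\tag{12}$$

On $\mathcal E$ we have $|m(x)|\le\Gamma M+|g\cdot x|\le3\Gamma|g\cdot x|$. Hence
$$\mathbf E\big[e^{\lambda|m|}\mathbf 1_{\mathcal E}\big]\le e^{-3\lambda\Gamma M/2}\,\mathbf E\,e^{6\lambda\Gamma|g\cdot x|}\le2e^{-21\lambda^2\Gamma^4+18\lambda^2\Gamma^4}\le2^{-d}.\tag{13}$$

By (12), negative margins occur only on $\mathcal E$, so (13) gives the second conclusion of the theorem. It also gives $\Pr[\mathcal E]\le2^{-d}$. With (6) and (12), this yields $\Pr[m<1]\le2^{1-d}\le\epsilon$. □

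## 7 The upper bound and its growth condition

### 7.1 Proof of Theorem 3(i)

Suppose $\phi(-z)\le Ae^{Az}$ for $z\ge0$, and let $\eta\le1/4$. Set
$$\epsilon=T^{-1/(5c_0\ln\ln T)},$$
and take $v$ from Theorem 4 with $\lambda=A/\epsilon$. Write $\tilde v=v/\epsilon$ and $\tilde m=m/\epsilon$. For large $T$ we have $\|\tilde v\|_2\le A\epsilon^{-2}T^{1/5}$, and therefore
$$2A\|\tilde v\|_2^2\le T.\tag{14}$$

We first show that $\tilde v$ has bounded potential. By Theorem 4,
$$\mathbf E\,\phi(\tilde m)\le1+A\,\mathbf E\big[e^{-\lambda m}\mathbf 1\{m<0\}\big]\le1+A .$$
For the flipped labels, split according to whether $|\tilde m|\le T$. Using (14),
$$\eta\,\mathbf E\,\phi(-\tilde m)\le\eta\phi(-T)+Ae^{-AT}\,\mathbf E\,e^{2A|\tilde m|}\le1+2Ae^{-AT+2A^2\|\tilde v\|_2^2}\le1+2A .$$
Thus $P(\tilde v)\le2+3A$.

Now let $\alpha$ minimize $P$, with margin $z$. The derivative of $P$ at $\alpha$ in the direction $\tilde v-\alpha$ vanishes, so
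$$\mathbf E\,[s(z)(\tilde m-z)]=0.$$
By convexity, the integrand is always at least $\psi(z)-\psi(\tilde m)\ge-\psi(\tilde m)$. When $z\le0$ and $m\ge1$, it is at least $s(0)/\epsilon$. Hence
$$\frac{s(0)}\epsilon\,\Pr[z\le0,\ m\ge1]\le P(\tilde v).$$
The error of $\alpha$ is therefore at most
$$\epsilon\Big(1+\frac{2(2+3A)}{|\phi'(0)|}\Big).$$
For large $T$ this is at most $\sqrt\epsilon$, which proves the claim with $c=1/(10c_0)$. It also completes the proof of Theorem 1. □

### 7.2 Proof of Theorem 3(ii)

Fix $\eta$ and a transcendental number $a>0$. On $n+1$ variables, let
$$f=\operatorname{sgn}(ax_0+G),\qquad G=(x_1+\dots+x_n)/\sqrt n .$$
As $n\to\infty$, the correlation $\mathbf E[fx_0]=\Pr[|G|<a]$ tends to $\mu_a>0$, the standard Gaussian measure of $(-a,a)$.

By convexity and symmetry, some minimizer has the form $\alpha\cdot x=p_nx_0+q_nG$. Lemma 2 gives $\ln\phi(-|q_n|\sqrt n)=O(n)$. The growth assumption then forces $q_n\to0$.

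We claim that $|p_n|$ stays bounded away from zero for large $n$. For $z\ge0$ we have $zs(z)\le-z\phi'(z)\le\phi(0)=1$, and for $z<0$ we have $zs(z)<0$. At the minimizer $\mathbf E[zs(z)]=0$, so $\mathbf E|zs(z)|\le2$. The variables $s(z)$ are therefore uniformly integrable as $n$ varies.

If $p_n\to0$ along a subsequence, then $z\to0$ in probability, and
$$0=\mathbf E[s(z)fx_0]\longrightarrow s(0)\mu_a>0.$$
This contradiction proves the claim.

The output classifier thus agrees with $\operatorname{sgn}(p_n)x_0$ with probability $1-o(1)$. Its error is at least $(1-\mu_a)/2-o(1)$. Letting $a\to0$ finishes the proof. □

## 8 Consequences for Known Boosting Algorithms and for Halfspaces

As in [14], the names below refer to the boosters of Section 2.3 with the corresponding potentials. Published implementations may use other step sizes.

**LogitBoost and MadaBoost.** The LogitBoost potential is $\log_2(1+e^{-z})$. The MadaBoost potential is $1-z$ for $z\le0$ and $e^{-z}$ for $z>0$. Both are smooth, and both have $T=\Theta(1/\eta)$. So
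$$\mathrm{Err}_\phi(\eta)=\eta^{\Theta(1/\log\log(1/\eta))}.$$
The noise rate up to which the global minimizer is guaranteed error $\epsilon$ is $\epsilon^{\Theta(\log\log(1/\epsilon))}$. No fixed smooth potential improves on this, except in the constant in the exponent.

**AdaBoost.** Here $\phi(z)=e^{-z}$ and $T=\ln(1/\eta)$. So
$$\mathrm{Err}_\phi(\eta)=\big(\log(1/\eta)\big)^{-\Theta(1/\log\log\log(1/\eta))}.$$
The corresponding noise rate is $\exp\big(-(1/\epsilon)^{\Theta(\log\log(1/\epsilon))}\big)$. In particular, a noise rate of $2^{-\mathrm{poly}(1/\epsilon)}$ does not guarantee error $\epsilon$.

**Approximating halfspaces.** Theorem 4 also gives the improvements to [5] mentioned in the introduction.

**Corollary 1** *Let $f$ be a halfspace on $n$ variables, let $0<\epsilon<1/10$, and put $W=(1/\epsilon)^{c_0\ln\ln(1/\epsilon)}$.*

*(i) Some integer weight vector of Euclidean length at most $2W\sqrt{n/\epsilon}$ has error at most $2\epsilon$ on $f$.*

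*(ii) Every $h:\{-1,1\}^n\to[-1,1]$ satisfies $\mathbf E|f-h|\le4\epsilon+W\,\|\mathbf E[(f-h)x]\|_2$.*

*Proof* Take $v$ from Theorem 4 with $\lambda=1$.

For (i), round the entries of $\sqrt{n/\epsilon}\;v$ to neighboring integers, independently and without bias. For each $x$, the resulting change in the inner product has variance at most $n/4$. By Chebyshev's inequality, a point with $m(x)\ge1$ is misclassified with probability at most $\epsilon/4$. Some rounding therefore has the stated error and length.

For (ii), note that $|f-h|=1-fh\in[0,2]$. Theorem 4 gives $\mathbf E\max\{0,1-m\}\le2\epsilon$. So
$$\mathbf E|f-h|\le\mathbf E[(1-fh)\,m]+4\epsilon=v\cdot\mathbf E[(f-h)x]+4\epsilon .$$
Cauchy–Schwarz finishes the proof. □

Taking $\epsilon=2^{-n-2}$ in (i) and applying Fact 1 shows that the order $\log\log(1/\epsilon)$ of the exponent is optimal, both in (i) and in Theorem 4.

## 9 Discussion

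Moving from a tailored source to the uniform cube separates two conclusions of Long and Servedio. For smooth potentials at small noise rates, the failure to tolerate RCN survives, and it survives any choice of stopping time or $L_1$ bound. Error $1/2$ for the global minimizer does not survive, and Theorem 1 gives the rate that replaces it.

Our lower bound keeps the potential fixed as $\eta\to0$. It does not conflict with convex methods whose loss is tuned to a known noise rate [4, 6], or with the polynomial-time learnability of halfspaces under RCN [3].

Three questions remain. First, Lemma 3 uses smoothness, and we do not know whether Theorem 2 holds for every $C^1$ potential. Second, our upper bound concerns the global minimizer and gives no guarantee after a prescribed number of rounds. Third, the constants in the two exponents of Theorem 1 differ, and it would be interesting to find the true one.
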